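\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CJ}{\mathcal{J}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sN}{\mathsf{N}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\allowdisplaybreaks

\title[Dimension-free CLT for matrices with a variance profile]{Dimension-free total variation bounds for polynomial eigenvalue statistics of random matrices with a variance profile}
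\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ be an $n\times n$ real random matrix, symmetric or not, whose independent entries are standardized Lipschitz functions of Gaussian variables. For an arbitrary profile $A$ and a polynomial $P$, we bound the total variation distance between the standardized trace of $P(A\circ X)$ and the Gaussian law by a quantity in which $n$ does not appear. For fixed $P$ this removes a factor $\sqrt n$ from the sufficient condition for the central limit theorem given by Adhikari, Jana and Saha. Under their assumptions on the entries, it improves the rate from $n^{-1/2}$ to $n^{-1}$ for profiles bounded above and below. The order of the bound is attained by fixed even powers of symmetric Gaussian matrices on regular graphs of large degree. We also treat polynomials whose degree grows like a small power of the row sums, and we show that some restriction on the degree is necessary.
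\end{abstract}

\maketitle

\section{Introduction}

For an $n\times n$ matrix $Y$ with eigenvalues $\lambda_1,\dots,\lambda_n$ and a polynomial $P$, the \emph{linear eigenvalue statistic} with test function $P$ is
$$\sum_{i=1}^nP(\lambda_i)=\Tr P(Y).$$
We ask how close its law is to a Gaussian law when
$$Y=A\circ X=(a_{ij}X_{ij}).$$
Here the $a_{ij}\ge0$ are deterministic, and the $X_{ij}$ are standardized and independent, possibly up to the constraint $X_{ij}=X_{ji}$. The array $(a_{ij}^2)$ is the \emph{variance profile} of $Y$. Suitable profiles give Wigner matrices, band matrices, matrices supported on a graph, sample covariance matrices and products of independent matrices.

Central limit theorems are known for several classes of profiles. See \cite{AZ} for sampled profiles, \cite{Sh,Jana} for band profiles and \cite{ZZ} for profiles with a graphon limit. Rates of convergence have been studied mostly for flat profiles. Chatterjee \cite{Ch} introduced second order Poincar\'e inequalities and used them to obtain total variation bounds. For Wigner matrices and fixed $P$ his bounds have order $n^{-1/2}$, or $n^{-1}$ for Gaussian entries, and he allows powers of degree $o(\log n)$. For Gaussian Wigner matrices, Vidotto \cite{Vi} reached degree $o(n^{4/15})$ in total variation. Weak convergence is known for higher powers \cite{SS}. Bao and He \cite{BH} treated general Wigner matrices and $C^5$ test functions in Kolmogorov distance. Their rate is $n^{-1/2+\varepsilon}$ or $n^{-1+\varepsilon}$, and the slower rate is caused by the third moment of the diagonal entries. Sharp total variation rates for $\beta$-ensembles are proved in \cite{AHMP}.

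The closest work to ours is that of Adhikari, Jana and Saha \cite{AJS}, who allow an arbitrary profile. Put
$$a=\max_{i,j}a_{ij},\qquad b=\max_i\max\Big\{\sum_ja_{ij}^2,\sum_ja_{ji}^2\Big\},\qquad
\CS_k=\sum_{I_k}a_{i_1i_2}^2a_{i_2i_3}^2\cdots a_{i_ki_1}^2,$$
where $I_k$ is the set of $k$-tuples of distinct indices. Let $P$ have degree $k$, and let $\CZ$ be the standardized statistic. Suppose that the entries are identically distributed, have a symmetric law, and are functions of a Gaussian variable with two bounded derivatives. Then \cite[Theorem 1]{AJS} states that
\begin{equation}\label{eq:AJS}
d_{TV}(\CZ,Z)\le C\,\frac{k^5\sqrt n\;a^2b_n^{k-1}}{\CS_k},\qquad b_n=\max\{b,\log n\}.
\end{equation}
The right side is never of smaller order than $n^{-1/2}$. For an Erd\H os--R\'enyi profile and $k\ge3$ it tends to zero only if the mean degree is much larger than $\sqrt n$.

Our main result, Theorem \ref{thm:main}, replaces \eqref{eq:AJS} by a bound that does not involve $n$. The entries need not be identically or symmetrically distributed, and one bounded derivative is enough. For fixed $P$ and entries as in \cite{AJS}, it gives
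$$d_{TV}(\CZ,Z)\le C\Big(\frac{a^2b_*^{(k-2)/2}}{\sqrt{\CS_k}}+\frac{a^2b_*^{k-1}}{\CS_k}\Big),\qquad b_*=\max\{b,1\}.$$
Up to a constant this is never larger than \eqref{eq:AJS}, and it tends to zero as soon as $a^2b_*^{k-1}/\CS_k$ does (Corollary \ref{cor:fixed}). It yields the rate $1/n$ for flat profiles, and the rate $1/(np)$ for $G(n,p)$ whenever $np\ge\log n$. Proposition \ref{prop:sharp} gives a matching lower bound for symmetric Gaussian matrices and even powers.

For growing degree, we show in Remark \ref{rem:counter} that \eqref{eq:AJS} cannot hold with a constant independent of $k$. Corollaries \ref{cor:nonsym} and \ref{cor:regular} give bounds that are polynomial in $k$ when $k^4\log k$ is small compared with $b/a^2$. They cover all profiles in the non-symmetric case and regular graphs in the symmetric case. For Gaussian Wigner matrices we reach degree $o(n^{1/3})$ in total variation. We do not claim that the powers of $k$ are optimal.

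Section \ref{sec:main} states the theorem and Section \ref{sec:app} applies it. The proofs of the theorem and of the lower bound are in Section \ref{sec:proof}. Section \ref{sec:appendix} recalls the standard facts that we use.

\subsection{Notations}
\begin{enumerate}[(i)]
\item $Z$ is a standard Gaussian variable, and $d_{TV}(U,Z)=\sup_B|\mathbf P(U\in B)-\mathbf P(Z\in B)|$, the supremum being over Borel sets.
\item $|\cdot|$ is the Euclidean norm of a vector or the Hilbert--Schmidt norm of a matrix. For a random vector or matrix $g$, we put $\|g\|=(\E|g|^2)^{1/2}$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. Coordinate vectors are written $\bfe_i$.
\item $T_k$ is the Chebyshev polynomial, $T_k(\cos x)=\cos kx$.
\item $x\lesssim y$ means $x\le Cy$. Unless we say otherwise, the constants $C,c>0$ depend only on the number $c_1$ introduced below. In particular they do not depend on $n$, $A$, $P$ or $k$.
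\end{enumerate}

\section{Main result}\label{sec:main}

In the \emph{non-symmetric case}, let $\CJ$ be the set of ordered pairs from $\{1,\dots,n\}$. In the \emph{symmetric case}, $A$ and $X$ are symmetric and $\CJ$ is the set of unordered pairs, diagonal pairs included. We write $ij\in\CJ$ for the pair formed by $i$ and $j$.

Let $\CL(c_1)$ be the class of laws of $u(Z)$, where $u$ is $c_1$-Lipschitz. It contains the class $\CL(c_1,c_2)$ of \cite{Ch,AJS}, which also requires $u\in C^2$ and $|u''|\le c_2$. Throughout the paper we assume that
\begin{equation}\label{eq:ass}
(X_e)_{e\in\CJ}\text{ are independent},\qquad \E X_e=0,\qquad \E X_e^2=1,\qquad X_e\in\CL(c_1).
\end{equation}
Let $P(x)=\sum_{m=0}^k\alpha_mx^m$ be a real polynomial of degree $k\ge2$. Define
$$F=\Tr P(Y),\qquad \sigma^2=\var F,\qquad \CZ=\frac{F-\E F}{\sigma},\qquad \theta=\max_i|\E[X_{ii}F]|,$$
and assume $\sigma>0$. Let $\ell=k\sqrt{\log 2k}$, and let $C_0=C_0(c_1)$ be a sufficiently large constant. Put
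\begin{align*}
R&=\sqrt b+C_0a\ell, & \Lambda&=a^2\sum_{m=2}^km^4|\alpha_m|R^{m-2} &&\text{in the non-symmetric case},\\
R&=2\sqrt b+C_0a\ell, & \Lambda&=a^2\max_{|x|\le R}|P''(x)| &&\text{in the symmetric case}.
\end{align*}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass}. The following statements hold in both cases, for every $n$, $A$ and $P$.
\begin{enumerate}[(i)]
\item We have
$$d_{TV}(\CZ,Z)\lesssim\frac{k^3\Lambda+\theta}{\sigma}.$$
\item If the diagonal entries belong to $\CL(c_1,c_2)$ and $\E X_{ii}^3=0$ for all $i$, then, with a constant depending also on $c_2$,
$$d_{TV}(\CZ,Z)\lesssim\frac{k^3\Lambda}{\sigma}+\frac{\theta^2}{\sigma^2}.$$
\item If all entries are Gaussian, then one may take $\ell=\sqrt k$, and
$$d_{TV}(\CZ,Z)\lesssim\frac{\sqrt k\,\Lambda}{\sigma}.$$
\end{enumerate}
Moreover, $\theta=0$ if $A$ has zero diagonal. In general, $\theta\lesssim a|\alpha_1|+\Lambda$ in the non-symmetric case, and $\theta\lesssim a\max_{|x|\le R}|P'(x)|$ in the symmetric case.
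\end{theorem}

A term involving $\theta$ is needed in (i) and (ii). Indeed, for $P(x)=x+\varepsilon x^2$ and $\varepsilon\to0$ we have $\Lambda\to0$, while $F$ tends to the sum $\sum_ia_{ii}X_{ii}$.

Like \cite{AJS}, we start from Chatterjee's form of Stein's method \cite{Ch}. The gain comes from three estimates. First, the gradient of $F$ is bounded in terms of $\sigma$ itself by a reverse Poincar\'e inequality (Lemma \ref{lem:markov}), and this removes $\sqrt n$. Second, we never estimate the operator norm of $Y$. The Hessian of $F$ acts only on random vectors of low order in the Hoeffding decomposition, and on these $Y$ obeys a dimension-free bound with leading term $\sqrt b$ or $2\sqrt b$ (Lemma \ref{lem:norm}). This removes $\log n$ and avoids an unspecified factor $C^k$. Third, the off-diagonal partial derivatives of $F$ are almost as small as the Hessian (Lemma \ref{lem:first}), which gives the faster rate for non-Gaussian entries.

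The idea of letting a random matrix act on low-degree polynomials through creation and annihilation operators is not ours. It is used to bound matrix norms in \cite{BKNPW}; see also \cite{Two}. Our bound on non-symmetric powers is modelled on Haagerup's inequality \cite{Ha}. In part (ii) we use Stein's equation twice, in the manner of \cite{Ba}.

\section{Applications of Theorem \ref{thm:main}}\label{sec:app}

We begin with a fixed test function and an arbitrary profile.

\begin{corollary}[Fixed degree]\label{cor:fixed}
Suppose $\CS_k>0$. Let $b_*\ge\max\{b,1\}$ and $\varrho=a^2b_*^{k-1}/\CS_k$. Then $d_{TV}(\CZ,Z)\lesssim\sqrt\varrho$. If $A$ has zero diagonal, or if the hypothesis of Theorem \ref{thm:main}(ii) holds, then
\begin{equation}\label{eq:fixed}
d_{TV}(\CZ,Z)\lesssim a\sqrt{\varrho/b_*}+\varrho .
\end{equation}
The constants depend only on $P$, $c_1$ and, where it is used, $c_2$.
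\end{corollary}

\begin{proof}
Since $a^2\le b$ and $P$ is fixed, we have $R\lesssim\sqrt{b_*}$, $\Lambda\lesssim a^2b_*^{(k-2)/2}$ and $\theta\lesssim ab_*^{(k-1)/2}$. Lemma \ref{lem:var}(a) gives $\sigma^2\gtrsim\CS_k$. Now apply Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
The entries allowed in \cite{AJS} satisfy the hypothesis of Theorem \ref{thm:main}(ii). With $b_*=b_n$, the right side of \eqref{eq:AJS} has order $\sqrt n\,\varrho$. Since $\CS_k\le na^2b^{k-1}$, we always have $\varrho\ge1/n$. So the ratio of the right side of \eqref{eq:fixed} to $\sqrt n\,\varrho$ is at most $a/\sqrt{b_n}+1/\sqrt n$, for every profile.

If all the $a_{ij}$ are of order $1$, or all are of order $n^{-1/2}$, then \eqref{eq:fixed} with $b_*=\max\{b,1\}$ gives the rate $1/n$. For polynomials and for our class of entries, this strengthens the rate $n^{-1+\varepsilon}$ in Kolmogorov distance from \cite{BH}.
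\end{remark}

The next corollary should be compared with \cite[Corollary 9]{AJS}, which needs $p\ge n^{-\gamma}$ with $\gamma<1/2$.

\begin{corollary}[Erd\H os--R\'enyi profile]
Fix $P$. Let $A$ be the adjacency matrix of $G(n,p)$, independent of $X$, with $np\ge\log n$. With probability tending to one, the law of $\CZ$ given $A$ satisfies $d_{TV}(\CZ,Z)\le C(P,c_1)/(np)$.
\end{corollary}

\begin{proof}
With probability tending to one, $b\lesssim np$ by Chernoff's bound, and $\CS_k\ge(np)^k/2$ by the second moment method for subgraph counts \cite[Chapter 3]{JLR}. Apply \eqref{eq:fixed} with $b_*=Cnp$.
\end{proof}

We now let the degree grow. In the next two corollaries $P$ is monic with $|\alpha_m|\le\tau$ for all $m$, and constants may also depend on $\tau$ and $c_2$.

\begin{corollary}[Non-symmetric matrices]\label{cor:nonsym}
In the non-symmetric case, let $A$ be any profile with $a=1$, $\CS_k>0$ and $k^4\log2k\le b$. Then
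$$d_{TV}(\CZ,Z)\lesssim \frac{k^{13/2}\,b^{(k-2)/2}}{\sqrt{\CS_k}}.$$
\end{corollary}

\begin{proof}
As $k\ell\le\sqrt b$, we have $R\ge2$ and $R^{k-2}\lesssim b^{(k-2)/2}$. Hence $1\le\Lambda\lesssim k^4b^{(k-2)/2}$ and $\theta\lesssim\Lambda$. Use Theorem \ref{thm:main}(i) and Lemma \ref{lem:var}(a).
\end{proof}

Up to a constant, this bound is at most $k^{3/2}/\sqrt b$ times the right side of \eqref{eq:AJS}. For the profile with all entries one it has order $k^{13/2}/n$, so the central limit theorem holds for $k=o(n^{2/13})$. The same is true for a product of a fixed number $m$ of independent square matrices: apply the corollary to $P(x^m)$ and a block cyclic profile, as in \cite[Corollary 8]{AJS}. The range stated there is $k=o(n^{1/10})$.

\begin{corollary}[Symmetric matrices on regular graphs]\label{cor:regular}
In the symmetric case, let $A$ have entries in $\{0,1\}$ and all row sums equal to $d$. If $k$ is odd, assume that $a_{ii}=1$ for all $i$. Let the $X_e$ have symmetric laws in $\CL(c_1,c_2)$. There is $c>0$ such that
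$$d_{TV}(\CZ,Z)\lesssim\frac{k^{11/2}}{\sqrt{nd}}\qquad\text{whenever } k^4\log 2k\le cd.$$
For Gaussian entries, $d_{TV}(\CZ,Z)\lesssim k^3/\sqrt{nd}$ whenever $k^3\le cd$.
\end{corollary}

\begin{proof}
In both situations $k^2\ell^2\le cd$, so $R^{k-1}\lesssim(2\sqrt d)^{k-1}$. By Lemma \ref{lem:var}(b), the standard deviation of $\Tr Y^k$ is at least a constant times $\sqrt{n/k}\,R^{k-1}$. Put $Q=P-x^k$. The Poincar\'e inequality \eqref{eq:poincare} and Lemma \ref{lem:norm} with $V=I$ give
\begin{equation}\label{eq:varupper}
\sqrt{\var\Tr Q(Y)}\lesssim\|Q'(Y)\|\lesssim\sqrt n\max_{|x|\le R}|Q'(x)|.
\end{equation}
The right side is $O(\sqrt n\,kR^{k-2})$, and $k^{3/2}/R\le\sqrt c$. For small $c$ it follows that $\sigma\gtrsim\sqrt{n/k}\,R^{k-1}$. Also $\Lambda\lesssim k^2R^{k-2}$ and $\theta\lesssim kR^{k-1}$. Hence
\begin{equation}\label{eq:ratio}
\frac{\Lambda}{\sigma}\lesssim\frac{k^{5/2}}{\sqrt{nd}},\qquad \frac{\theta^2}{\sigma^2}\lesssim\frac{k^3}{n}\le\frac{k^3}{\sqrt{nd}}.
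\end{equation}
Parts (ii) and (iii) of Theorem \ref{thm:main} finish the proof.
\end{proof}

For Wigner matrices $d=n$. The admissible degrees are then $o(n^{2/11})$, and $o(n^{1/3})$ for Gaussian entries. The next statement, proved in Section \ref{sec:sharp}, shows that the order $\Lambda/\sigma$ in Theorem \ref{thm:main} cannot be improved in general.

\begin{proposition}\label{prop:sharp}
Fix an even $k$ and let $P(x)=x^k$. Let $X$ be symmetric Gaussian, and let $A$ be as in Corollary \ref{cor:regular} with $d\ge d_0(k)$. Then
$$\frac{c(k)}{\sqrt{nd}}\le d_{TV}(\CZ,Z)\le\frac{C(k)}{\sqrt{nd}}.$$
\end{proposition}

\begin{remark}[The degree must be restricted]\label{rem:counter}
Let $X$ be non-symmetric Gaussian, $d=\lceil\log n\rceil$, $k=\lfloor n^{1/20}\rfloor$ and $P(x)=x^k$. Consider the directed graph with $k$ layers of $d$ vertices, arranged in a cycle, in which each vertex points to all vertices of the next layer. Let $A$ be the adjacency matrix of $N=\lfloor(n-1)/(kd)\rfloor$ disjoint copies of this graph, one further vertex with a loop, and isolated vertices.

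Then $b_n=d$ and $\CS_k=Nkd^k$, so $k^5\sqrt n\,b_n^{k-1}/\CS_k=O(n^{-1/4})$. The loop gives $\sigma^2\ge\var(Z^k)\ge k!$. On the other hand, with probability tending to one all eigenvalues have modulus at most $d\max|X_{ij}|\le3d\sqrt{\log n}$. Thus $F/\sigma\to0$ in probability, and $d_{TV}(\CZ,Z)\to1$. The constant in \eqref{eq:AJS} must therefore depend on $k$.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $\omega_e=(\zeta_e,\zeta_e')$, $e\in\CJ$, be independent standard Gaussian vectors in $\R^2$. Realize $X_e=u_e(\zeta_e)$ with $u_e$ a $c_1$-Lipschitz function. For $t\in[0,1]$ put
$$\zeta^t=t\zeta+\sqrt{1-t^2}\,\zeta',\qquad X^t_e=u_e(\zeta_e^t).$$
By the \emph{Gaussian setting} we mean that of part (iii), with $u_e(z)=z$ and $\ell=\sqrt k$.

The symbols $\partial_e$ and $\nabla$ denote derivatives of a polynomial in the variables $X_e$. The $X_e$ are uniformly sub-Gaussian, so $\|X_e\|_p\lesssim\sqrt p$. The Gaussian Poincar\'e inequality gives, for every polynomial $G$,
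\begin{equation}\label{eq:poincare}
\var G(X)\le c_1^2\,\E|\nabla G(X)|^2 .
\end{equation}
We also need two standard results.

\begin{result}[Covariance identity; see \cite{Ch} and {\cite[Chapter 2]{NP}}]\label{res:cov}
If $f$ and $g$ are locally Lipschitz and their gradients grow at most polynomially, then
$$\cov(f(\zeta),g(\zeta))=\int_0^1\sum_e\E\Big[\frac{\partial f}{\partial\zeta_e}(\zeta)\frac{\partial g}{\partial\zeta_e}(\zeta^t)\Big]dt.$$
\end{result}

\begin{result}[{\cite[Lemma 2.4]{CGS}}]\label{res:stein}
For every bounded continuous $h$ there is $\phi\in C^1(\R)$ such that $\phi'(x)-x\phi(x)=h(x)-\E h(Z)$ and $|\phi|,|\phi'|\le4\sup|h|$.
\end{result}

Put
$$w_e^t=u_e'(\zeta_e)u_e'(\zeta_e^t),\qquad \kappa_e=\kappa_e(\zeta_e)=\int_0^1\E[w_e^t\mid\zeta_e]\,dt.$$
Both are bounded by $c_1^2$ in absolute value. By Result \ref{res:cov}, for every polynomial $G$,
\begin{equation}\label{eq:kernel}
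\E[X_eG]=\E[\kappa_e\partial_eG].\qquad\text{In particular } \E\kappa_e=1\text{ and }\E[X_e\kappa_e]=\tfrac12\E X_e^3.
\end{equation}

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:markov}
Let $G$ be a polynomial of degree at most $k$ in the variables $X_e$.
\begin{enumerate}[(a)]
\item $\E|\nabla G|^2\lesssim k^6\var G$. In the Gaussian setting, $\E|\nabla G|^2\le k\var G$.
\item If $G$ involves at most $k$ variables, then $\|G\|_4\le(2k)^{Ck}\|G\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The Gaussian statement follows from the Hermite expansion. In general, consider first one variable $u(Z)$, and let $J_r$ be the interval $u([-r,r])$. Since
$$1\le\|u(Z)-u(0)\|_2\le|J_r|+c_1\|(|Z|-r)_+\|_2,$$
there is $r_0=r_0(c_1)$ such that $|J_r|\ge1/2$ for $r\ge r_0$. Let $Q$ have degree at most $d$, where $d\ge1$. For $r\ge r_0$, inequality \eqref{eq:markovclassic} and a change of variables give
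$$\max_{J_r}|Q'|^2\lesssim d^6\int_{J_r}Q(x)^2dx\le c_1d^6\int_{-r}^rQ(u(y))^2dy.$$
Take $r=\max\{|Z|,r_0\}$ and average over $Z$. As $\mathbf P(r\ge|y|)\lesssim e^{-y^2/2}$, we obtain
\begin{equation}\label{eq:markov1}
\|Q'(u(Z))\|_2\lesssim d^3\|Q(u(Z))\|_2.
\end{equation}

Now expand $G$ in products of the orthonormal polynomials of the $X_e$. The coefficients $g_\beta$ are indexed by multi-indices with $\sum_e\beta_e\le k$. Let $G_{e,j}$ be the part of the expansion with $2^j\le\beta_e<2^{j+1}$. By \eqref{eq:markov1}, applied conditionally on the other variables, and by Cauchy--Schwarz,
$$\|\partial_eG\|_2\lesssim\sum_{1\le2^j\le k}2^{3j}\|G_{e,j}\|_2\lesssim k^{5/2}\Big(\sum_\beta\beta_eg_\beta^2\Big)^{1/2}.$$
Squaring and summing over $e$ proves (a).

(b) Let $X'$ be an independent copy of $X$, and write Taylor's formula for $G(X)$ at the point $X'$. Take the $L^4$ norm in $X$, average over $X'$, and use Cauchy--Schwarz. This gives
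$$\|G\|_4\le\sum_\beta\|\partial^\beta G\|_2\,\|(X-X')^\beta\|_4\le4^k(Ck^3)^k(C\sqrt k)^k\|G\|_2.$$
Here we used \eqref{eq:markov1} repeatedly, H\"older's inequality, and the fact that there are at most $\binom{2k}{k}$ multi-indices.
\end{proof}

Applying (a) to $G=X_e^2$ shows that $\var(X_e^2)\gtrsim1$. Part (a) of the next lemma extends \cite[Lemma 15]{AJS}, which treats monomials and symmetric laws.

\begin{lemma}\label{lem:var}
\begin{enumerate}[(a)]
\item We always have $\sigma^2\gtrsim\alpha_k^2\,k\,\CS_k$.
\item Let $A$ and $X$ be as in Corollary \ref{cor:regular}, with $k^2\le d$. Then $\var\Tr Y^k\gtrsim n(4d)^{k-1}/k$. If $k$ is even, then $\cov(\Tr Y^k,X_{ij}^2)\gtrsim k^{-1/2}(4d)^{k/2-1}$ whenever $i\ne j$ and $a_{ij}=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the symmetric case with $k=2$, $F$ is a sum of independent terms that include $2\alpha_2a_{ij}^2X_{ij}^2$ for $i<j$, and the claim follows.

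In all other cases a tuple in $I_k$ determines a set $S=\{i_1i_2,\dots,i_ki_1\}$ of $k$ distinct elements of $\CJ$. Each such set comes from $N$ tuples, where $N=k$ in the non-symmetric case and $N=2k$ in the symmetric case. The products $X^S=\prod_{e\in S}X_e$ are centred and orthonormal. Any other monomial of degree at most $k$ misses a variable of $S$, and so is orthogonal to $X^S$. Hence $\E[FX^S]=N\alpha_k\prod_{e\in S}a_e$, and Bessel's inequality gives $\sigma^2\ge N\alpha_k^2\CS_k$.

(b) The laws are symmetric, so every monomial has non-negative covariance with $X_e$ and with $X_e^2$. We may therefore keep only some of the closed walks in the expansion of $\Tr Y^k$. Let $m=\lfloor k/2\rfloor$, and let $\mathrm{Cat}_m\gtrsim2^kk^{-3/2}$ be the number of rooted plane trees with $m$ edges.

If $k=2m$, keep the walks that go around a tree with $m$ edges, one of which is $ij$. Choose the time of the step $i\to j$, then the plane tree, then the other $m-1$ vertices. This gives
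$$\cov(\Tr Y^k,X_{ij}^2)\ge\var(X_{ij}^2)\,k\,\mathrm{Cat}_m(d-k)^{m-1}.$$
If $k=2m+1$, keep the walks that, up to a cyclic shift, use the loop at $i$ and then go around a tree with $m$ edges rooted at $i$. This gives $\E[X_{ii}\Tr Y^k]\ge k\,\mathrm{Cat}_m(d-k)^m$.

Finally, $(1-k/d)^k\ge1/4$. Apply Bessel's inequality to the $n$ variables $X_{ii}$ if $k$ is odd. If $k$ is even, apply it to the variables $X_{ij}^2-1$ with $i<j$ and $a_{ij}=1$, of which there are at least $n(d-1)/2$.
\end{proof}

We use the Hoeffding decomposition $g=\sum_{S\subset\CJ}g_S$ with respect to $(\omega_e)$, recalled in Section \ref{sec:appendix}. A random vector or matrix $g=(g_\iota)$ has \emph{order} at most $q$ if $g_S=0$ whenever $|S|>q$. Put
$$[g]_p=\Big(\sum_{\iota,S}\|g_{\iota,S}\|_p^2\Big)^{1/2},\qquad\text{so that } [g]_2=\|g\|.$$

\begin{lemma}\label{lem:norm}
Let $L\ge1$, and let $C_0$ be large enough in terms of $c_1$ and $L$. Let $V$ be a random $n\times n$ matrix of order at most $k$, and put $\|V\|_*=\|V\|+(2k)^{-Lk}[V]_4$. In the Gaussian setting, assume that the entries of $V$ are polynomials of degree at most $k$ in $(\zeta,\zeta')$.
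\begin{enumerate}[(a)]
\item In the non-symmetric case, $\|Y^rVY^s\|\le(r+1)(s+1)R^{r+s}\|V\|_*$ for $r+s\le k$.
\item In the symmetric case, $\|Q(Y)V\|\le\max_{|x|\le R}|Q(x)|\,\|V\|_*$ for every polynomial $Q$ of degree at most $k$.
\end{enumerate}
Both bounds remain true, with the same $R$, if some of the $a_{ij}$ are replaced by zero (symmetrically in the symmetric case).
\end{lemma}

\begin{proof}
The proof uses $a$ and $b$ only as upper bounds, which gives the last sentence. Put $q=2k$.

\emph{Step 1: three operators.} Let $\xi_e$ be a centred function of $\omega_e$, and let $M=(a_{ij}\xi_{ij})$. Multiplication by $M$ raises the order of a random vector $g=(g_j)$ by at most one. It splits as $Mg=\sC g+\sD g+\sN g$, where
\begin{align*}
(\sC g)_{i,S}&=\sum_{j:\,ij\in S}a_{ij}\,\xi_{ij}\,g_{j,S\setminus\{ij\}},\\
(\sD g)_{i,S}&=\sum_{j:\,ij\notin S}a_{ij}\,\E_{ij}[\xi_{ij}\,g_{j,S\cup\{ij\}}],\\
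(\sN g)_{i,S}&=\sum_{j:\,ij\in S}a_{ij}\,(1-\E_{ij})[\xi_{ij}\,g_{j,S}].
\end{align*}
Here $\E_e$ denotes integration over $\omega_e$. From now on we compress these operators to vectors of order at most $q$. Deleting the symbols $\xi_{ij}$, $\E_{ij}$ and $1-\E_{ij}$ from the formulas defines matrices $\mathcal C,\mathcal D,\mathcal N$ with non-negative entries. They act on numerical arrays $(\gamma_{j,S})_{|S|\le q}$.

Let $d_i(S)=\#\{j:ij\in S\}$, so that $\sum_id_i(S)\le2|S|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
|\mathcal C\gamma|^2\le\sum_{i,S}d_i(S)\sum_{j:\,ij\in S}a_{ij}^2\gamma_{j,S\setminus\{ij\}}^2
\le\sum_{j,\,|S|<q}\gamma_{j,S}^2\sum_ia_{ij}^2(1+d_i(S)).
\end{equation}
Thus $\|\mathcal C\|_{op}^2\le b+2qa^2$. The same bound holds for $\mathcal D$, whose transpose has the form of $\mathcal C$ with rows and columns exchanged. The matrix $\mathcal N$ is block diagonal in $S$, and each block has at most $2q$ non-zero entries. So $\|\mathcal N\|_{op}\le a\sqrt{2q}$.

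Applying H\"older's inequality to each summand, we get, for $g$ of order less than $q$,
\begin{equation}\label{eq:crude}
[Mg]_p\le C\,(\sqrt b+a\sqrt{2q})\max_e\|\xi_e\|_{p_1}\,[g]_{p_2},\qquad \frac1p=\frac1{p_1}+\frac1{p_2}\le\frac12.
\end{equation}
If $\E\xi_e^2\le1$, each summand of $\sC g$ or $\sD g$ has $L^2$ norm at most $a_{ij}$ times that of the component of $g$ in it. In that case $\sC$ and $\sD$ have norm at most $\sqrt b+a\sqrt{2q}$ on $L^2$.

\emph{Step 2: the case of bounded $\sN$.} Assume that $\E\xi_e^2\le1$ and $\|\sN\|_{op}\le\delta$, where $a\sqrt{2q}\le\delta\le C_0a\ell/4$. We show that (a) and (b) hold with $M$ in place of $Y$ and $\|V\|$ in place of $\|V\|_*$. The compression has no effect on at most $k$ successive multiplications of $V$.

In the symmetric case, $\sC+\sD+\sN$ is the compression of a self-adjoint operator, and its norm is at most $2\sqrt b+3\delta\le R$. The spectral theorem, applied to each column of $V$, gives (b).

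In the non-symmetric case put $\sB=\sD+\sN$. Both $\sB$ and $\sC$ have norm at most $\rho=\sqrt b+2\delta$. Let $\Pi_{\rm row}$ be the projection onto those components $(i,S)$ for which $S$ meets row $i$. Define $\Pi_{\rm col}$ in the same way with column $i$. These projections commute. The formulas of Step 1 show that $\sC=\Pi_{\rm row}\sC$ and $\sB=\sB\Pi_{\rm col}$. Therefore
$$\sB\sC=(\sB\Pi_{\rm row})(\Pi_{\rm col}\sC).$$
Repeat \eqref{eq:CS} for $\Pi_{\rm col}\sC$. In the last sum, $i$ must now equal $j$ or be a column met by $S$. This leaves at most $q$ values of $i$, and here $\sum_id_i(S)=|S|$. So $\|\Pi_{\rm col}\sC\|_{op}\le a\sqrt{2q}\le\delta$. Taking adjoints and exchanging rows and columns gives $\|\sD\Pi_{\rm row}\|_{op}\le\delta$. Hence $\|\sB\sC\|_{op}\le2\delta^2$.

Among the words of length $r$ in $\sB$ and $\sC$, exactly $\binom{r+1}{2j+1}$ contain the factor $\sB\sC$ exactly $j$ times, and these occurrences cannot overlap. Since $\binom{r+1}{2j+1}\le(r+1)\binom r{2j}$,
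$$\|(\sB+\sC)^r\|_{op}\le\sum_j\binom{r+1}{2j+1}(2\delta)^{2j}\rho^{r-2j}\le(r+1)(\rho+2\delta)^r\le(r+1)R^r.$$
The same holds for $M^T$. Applying these bounds first to the rows of $V$ and then to the columns of $VM^s$ gives (a).

\emph{Step 3: truncation.} Let $K=C_1\sqrt{k\log2k}$ with $C_1\ge1$, and let $\xi_e$ be $X_e\mathbf 1_{\{|X_e|\le K/2\}}$ minus its mean. Then $\E\xi_e^2\le1$ and $|\xi_e|\le K$. So $\|\sN\|_{op}\le\delta:=Ka\sqrt{2q}=2C_1a\ell$, and Step 2 applies if $C_0\ge8C_1$. By the sub-Gaussian tails,
$$\|X_e-\xi_e\|_8\lesssim e^{-cK^2},\qquad \|X_e\|_{8k}+\|\xi_e\|_{8k}\lesssim\sqrt k.$$

Write $Y^rVY^s-M^rVM^s$ as a telescoping sum of $r+s$ terms. In each term $V$ is multiplied once by $Y-M$ and $r+s-1$ times by $Y$ or $M$. Apply \eqref{eq:crude} to rows or columns, with $p_1=8$ for the factor $Y-M$ and $p_1=8k$ for the others. Since $\frac14+\frac18+\frac{k-1}{8k}<\frac12$, we get
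$$\|Y^rVY^s-M^rVM^s\|\le k(C\sqrt k)^ke^{-cK^2}R^{r+s}[V]_4\le3^{-k-1}(2k)^{-Lk}R^{r+s}[V]_4,$$
if $C_1$ is large in terms of $c_1$ and $L$. Together with Step 2 this proves (a). It also proves (b), because the coefficients $q_r$ of $Q$ satisfy $\sum_r|q_r|R^r\le3^{k+1}\max_{|x|\le R}|Q(x)|$ by \eqref{eq:cheb}.

\emph{Step 4: the Gaussian setting.} Here we take $\xi_e=\zeta_e$, so that $M=Y$. We compress further, to vectors of polynomials of degree at most $q$ in $(\zeta,\zeta')$. This projection commutes with $\Pi_{\rm row}$ and $\Pi_{\rm col}$, since all three are diagonal in the Hermite basis. So Step 2 applies unchanged once $\sN$ is bounded on this space.

Let $Y^{(S)}$ retain only the entries of $Y$ indexed by $S$. Before the compression, $(\sN g)_S$ is the $S$-component of $Y^{(S)}g_S$. For a polynomial $h$ of degree at most $q$, the Hermite recurrence gives $\|\zeta_eh\|^2\le2\|h\|^2+4\|\partial h/\partial\zeta_e\|^2$ and $\sum_e\|\partial h/\partial\zeta_e\|^2\le q\|h\|^2$. Hence
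$$\|(\sN g)_S\|^2\le2a^2\sum_{e\in S}\|\zeta_eg_S\|^2\le12qa^2\|g_S\|^2.$$
We may thus take $\delta=a\sqrt{24k}$, provided $C_0\ge20$.
\end{proof}

Let $H=(\partial_e\partial_fF(X))_{e,f\in\CJ}$ be the Hessian of $F$. The proof of the next lemma fixes $L$, and with it $C_0$.

\begin{lemma}\label{lem:hess}
Let $t\in[0,1]$ and $g_e=w_e\psi_e(X^t)$ for $e\in\CJ$. Here $\psi_e$ is a polynomial of degree at most $k-1$, and $w_e$ is a function of $\omega_e$ with $|w_e|\le1$, assumed constant in the Gaussian setting. Then
$$\|Hg\|^2\lesssim\Lambda^2\sum_e\E\psi_e(X)^2.$$
\end{lemma}

\begin{proof}
Put $v^2=\sum_e\E\psi_e(X)^2$ and $V=(a_{ij}g_{ij})$. The matrix $V$ has order at most $k$, and $\|V\|\le\sqrt2av$. Since $w_e$ depends only on $\omega_e$,
$$\|g_{e,S}\|_4\le2\|\psi_e(X^t)_{S\cup\{e\}}\|_4+2\|\psi_e(X^t)_{S\setminus\{e\}}\|_4.$$
Each Hoeffding component of $\psi_e(X^t)$ is a polynomial of degree less than $k$ in fewer than $k$ coordinates of $X^t$, and $X^t$ has the law of $X$. By Lemma \ref{lem:markov}(b), $[V]_4\lesssim(2k)^{Lk}av$ for some $L=L(c_1)$. With this $L$ we have $\|V\|_*\lesssim av$.

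Differentiating the trace twice gives $(Hg)_f=\Tr(\Psi\,\partial_fY)$, where
$$\Psi=\sum_{m=2}^km\alpha_m\sum_{r+s=m-2}Y^rVY^s.$$
In particular $|Hg|\le\sqrt2a|\Psi|$. In the non-symmetric case the claim now follows from Lemma \ref{lem:norm}(a) and $\sum_{r+s=m-2}(r+1)(s+1)\le m^3$.

In the symmetric case, use an orthonormal eigenbasis of $Y$. In this basis $\Psi$ is obtained from $V$ by multiplying each entry by the divided difference
$$P'[x,y]=\frac{P'(x)-P'(y)}{x-y},$$
evaluated at the corresponding pair of eigenvalues. Apply the mean value theorem, and then \eqref{eq:cheb} to $P''$. Since $\max\{1,|T_k(x)|\}$ is non-decreasing in $|x|$, we get
$$|P'[x,y]|\le a^{-2}\Lambda\,(1+|T_k(x/R)|+|T_k(y/R)|).$$
Therefore $|\Psi|\le a^{-2}\Lambda(|V|+|T_k(Y/R)V|+|VT_k(Y/R)|)$. The last two terms are equal because $V$ is symmetric. Lemma \ref{lem:norm}(b) completes the proof.
\end{proof}

\begin{lemma}\label{lem:first}
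Put $\nu_e=\E[X_eF]$ and $\eta_e=\partial_eF(X)-\nu_e$.
\begin{enumerate}[(a)]
\item $\E\eta_e^2\lesssim\Lambda^2$ and $\E\eta_e^4\lesssim\Lambda^2\,\E\eta_e^2$.
\item $|\nu_{ij}|\lesssim k\Lambda$ for $i\ne j$, and $\theta$ satisfies the bounds stated in Theorem \ref{thm:main}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The gradient of $\eta_e$ is $H\bfe_e$. By \eqref{eq:poincare} and Lemma \ref{lem:hess}, $\var\eta_e\lesssim\Lambda^2$. By \eqref{eq:kernel},
\begin{equation}\label{eq:nu}
|\nu_e-\E\partial_eF|=|\cov(\kappa_e,\eta_e)|\lesssim\Lambda.
\end{equation}
This proves the first bound. For the second, apply \eqref{eq:poincare} to $\eta_e^2$, and Lemma \ref{lem:hess} with $t=1$ to $g=\eta_e\bfe_e$:
$$\E\eta_e^4\le(\E\eta_e^2)^2+4c_1^2\|H(\eta_e\bfe_e)\|^2\lesssim\Lambda^2\,\E\eta_e^2.$$

(b) The derivative $\partial_{ji}F$ equals $a_{ji}P'(Y)_{ij}$ or twice this. By \eqref{eq:nu} it is enough to estimate $\E P'(Y)_{ij}$. In the non-symmetric case let $i,j$ be arbitrary, and obtain $\bar Y$ from $Y$ by setting row $i$ to zero. In the symmetric case let $i\ne j$, and set both row $i$ and column $i$ to zero. In either case $(Y-\bar Y)\bar Y^s\bfe_j=(Y\bar Y^s)_{ij}\bfe_i$. Telescoping $Y^{m-1}-\bar Y^{m-1}$ therefore gives
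\begin{equation}\label{eq:lastexit}
(Y^{m-1})_{ij}=\sum_{r+s=m-2}(Y^r)_{ii}\,(Y\bar Y^s)_{ij},\qquad m\ge2.
\end{equation}
Row $i$ of $Y$ has independent centred entries and is independent of $\bar Y$. So for every polynomial $Q$,
$$\|(YQ(\bar Y))_{ij}\|_2\le a\,\|Q(\bar Y)\bfe_j\|.$$
We combine this with Cauchy--Schwarz and with Lemma \ref{lem:norm} for $V=\bfe_i\bfe_i^T$ and $V=\bfe_j\bfe_j^T$. For these matrices $\|V\|_*\le2$.

In the non-symmetric case we get $|\E P'(Y)_{ij}-\alpha_1\mathbf 1_{\{i=j\}}|\le4\Lambda/a$. This gives the bounds on both $\nu_{ij}$ and $\theta$.

In the symmetric case, expand $P'[x,y]=\sum_{s=0}^{k-2}Q_s(x)T_s(y/R)$. For $|x|\le R$, the numbers $Q_s(x)$ are the Chebyshev coefficients of a function bounded by $\Lambda/a^2$. Thus $|Q_s(x)|\le2\Lambda/a^2$. By \eqref{eq:lastexit} and linearity,
$$P'(Y)_{ij}=\sum_{s=0}^{k-2}Q_s(Y)_{ii}\,(YT_s(\bar Y/R))_{ij},$$
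and so $|\E P'(Y)_{ij}|\lesssim k\Lambda/a$. On the diagonal, \eqref{eq:kernel} and Lemma \ref{lem:norm}(b) give
$$|\nu_{ii}|\le c_1^2a\|P'(Y)\bfe_i\|\lesssim a\max_{|x|\le R}|P'(x)|.$$

Finally, in both cases, if $a_{ii}=0$ then $F$ does not depend on $X_{ii}$, and $\nu_{ii}=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Dividing $P$ by $\sigma$, we may assume $\sigma=1$. By Bessel's inequality $\sum_e\nu_e^2\le1$, and in particular $\theta\le1$. Put $\mathcal E=\|\nabla F\|$. By \eqref{eq:poincare} and Lemma \ref{lem:markov}, $1\lesssim\mathcal E\lesssim k^3$, and $\mathcal E\le\sqrt k$ in the Gaussian setting. Following \cite{Ch}, define
$$\Gamma=\int_0^1\E\Big[\sum_ew_e^t\,\partial_eF(X)\,\partial_eF(X^t)\Bigm|\zeta\Big]dt.$$
Result \ref{res:cov} gives $\E[\CZ\phi(\CZ)]=\E[\phi'(\CZ)\Gamma]$ whenever $\phi\in C^1$ and $\phi'$ grows at most polynomially. In particular $\E\Gamma=1$. If $h$ is continuous with $|h|\le1$, and $\phi$ is given by Result \ref{res:stein}, then
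\begin{equation}\label{eq:stein}
\E h(\CZ)-\E h(Z)=\E[\phi'(\CZ)(1-\Gamma)].
\end{equation}
The supremum of the left side over such $h$ is $2d_{TV}(\CZ,Z)$.

\emph{Step 1: the main estimate.} We claim that
\begin{equation}\label{eq:mainest}
\Big\|\Gamma-1-\sum_e\nu_e^2(\kappa_e-1)\Big\|_2\lesssim\Lambda\mathcal E.
\end{equation}
The variable on the left equals $\int_0^1\E[U^t-\E U^t\mid\zeta]\,dt$, where
$$U^t=\sum_eU_e^t,\qquad U_e^t=w_e^t\big(\partial_eF(X)\,\partial_eF(X^t)-\nu_e^2\big).$$
So it suffices to show that $\var U^t\lesssim\Lambda^2\mathcal E^2$ for each $t$. Write $\var_f$ for the variance in $\omega_f$ alone. The Efron--Stein inequality gives
$$\var U^t\le2\sum_f\E(U_f^t)^2+2\sum_f\E\var_f\Big(\sum_{e\ne f}U_e^t\Big).$$

Substitute $\partial_fF=\nu_f+\eta_f$ in $U_f^t$. By Lemma \ref{lem:first}(a),
$$\E(U_f^t)^2\lesssim\E\eta_f^4+\nu_f^2\,\E\eta_f^2\lesssim\Lambda^2\big(\E(\partial_fF)^2+\nu_f^2\big).$$
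Hence the first sum is $O(\Lambda^2\mathcal E^2)$.

In the second sum, the factors $w_e^t$ with $e\ne f$ do not depend on $\omega_f$. We can therefore apply the Gaussian Poincar\'e inequality in $\omega_f$ without differentiating them. The derivative falls either on $\partial_eF(X)$ or on $\partial_eF(X^t)$. The two resulting terms have the same second moment, because $(\zeta,\zeta^t)$ is exchangeable. With $g_e=w_e^t\,\partial_eF(X^t)$, the second sum is thus at most a constant times
$$\sum_f\E\Big(\sum_{e\ne f}H_{fe}g_e\Big)^2\le2\|Hg\|^2+2\sum_f\|H(g_f\bfe_f)\|^2\lesssim\Lambda^2\mathcal E^2.$$
The last step is Lemma \ref{lem:hess}, with weights $w_e^t/c_1^2$. This proves \eqref{eq:mainest}.

\emph{Step 2: parts (i) and (iii).} In the Gaussian setting $\kappa_e=1$, so
\begin{equation}\label{eq:gauss}
\|\Gamma-1\|_2\lesssim\sqrt k\,\Lambda/\sigma,
\end{equation}
and (iii) follows from \eqref{eq:stein}.

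In general put $\Delta=\sum_i\nu_{ii}^2(\kappa_{ii}-1)$. The variables $\kappa_e-1$ are independent, centred and bounded, and $\sum_e\nu_e^2\le1$. Thus $\|\Delta\|_2\lesssim\theta$. For the same reason, and by Lemma \ref{lem:first}(b), the off-diagonal part of the sum in \eqref{eq:mainest} has $L^2$ norm $O(k\Lambda)$. We conclude that
\begin{equation}\label{eq:Delta}
\|\Gamma-1-\Delta\|_2\lesssim k^3\Lambda,\qquad \|\Gamma-1\|_2\lesssim k^3\Lambda+\theta.
\end{equation}
With \eqref{eq:stein} this proves (i).

\emph{Step 3: part (ii).} By \eqref{eq:stein} and \eqref{eq:Delta}, it remains to bound $\E[\phi'(\CZ)\Delta]$. We may choose $u_{ii}\in C^2$ with $|u_{ii}''|\le c_2$. Then $\kappa_{ii}\in C^1$ and $|\kappa_{ii}'|\le2c_1c_2$.

Apply Result \ref{res:stein} to the bounded continuous function $\phi'$, and call the solution $\chi$. Use $\E\Delta=0$, and then Result \ref{res:cov} for the pair $\chi(\CZ)\Delta$ and $\CZ$. We obtain
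$$\E[\phi'(\CZ)\Delta]=\E\big[\Delta\,(\chi'(\CZ)-\CZ\chi(\CZ))\big]=\E[\Delta\chi'(\CZ)(1-\Gamma)]-\E[\chi(\CZ)\Xi],$$
where
$$\Xi=\sum_i\nu_{ii}^2\,\kappa_{ii}'(\zeta_{ii})\int_0^1u_{ii}'(\zeta_{ii}^t)\,\partial_{ii}F(X^t)\,dt.$$
By \eqref{eq:Delta}, the first term on the right is $O(\theta(k^3\Lambda+\theta))$, which is $O(k^3\Lambda+\theta^2)$.

By Lemma \ref{lem:first}(a), replacing each $\partial_{ii}F(X^t)$ by $\nu_{ii}$ changes $\Xi$ by $O(\Lambda)$ in $L^2$. What remains is
$$\sum_i\nu_{ii}^3\rho_i,\qquad \rho_i=\kappa_{ii}'(\zeta_{ii})\int_0^1u_{ii}'(\zeta_{ii}^t)\,dt.$$
The $\rho_i$ are independent and bounded. By Result \ref{res:cov} and \eqref{eq:kernel},
$$\E\rho_i=\cov(\kappa_{ii},X_{ii})=\tfrac12\E X_{ii}^3=0.$$
Hence $\|\Xi\|_2\lesssim\Lambda+(\sum_i\nu_{ii}^6)^{1/2}\le\Lambda+\theta^2$, and (ii) follows. The bounds on $\theta$ were proved in Lemma \ref{lem:first}. \qed

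\subsection{Proof of Proposition \ref{prop:sharp}}\label{sec:sharp}

The upper bound is part of Corollary \ref{cor:regular}. As in \cite{NP15,BH}, the lower bound comes from the third moment. In this proof constants depend on $k$.

The coefficients of $\CZ$ in the basis of products of Hermite polynomials are non-negative. By \eqref{eq:varupper} with $Q=x^k$, we have $\sigma\lesssim\sqrt n\,d^{(k-1)/2}$. By Lemma \ref{lem:var}(b), the coefficient of $X_e^2-1$ in $\CZ$ is then at least $c(nd)^{-1/2}$ for at least $n(d-1)/2$ indices $e$. A product of three Hermite polynomials has non-negative expectation, and $\E(Z^2-1)^3=8$. Therefore
$$\E\CZ^3\gtrsim(nd)^{-1/2}.$$

We also have $\E\CZ^3=\E[2\CZ(\Gamma-1)]$, and $\|\Gamma-1\|_2\lesssim(nd)^{-1/2}$ by \eqref{eq:gauss} and \eqref{eq:ratio}. Let $\phi(x)=x^2e^{-\varepsilon^2x^2}$ and $h(x)=x\phi(x)-\phi'(x)$. Then $h$ is bounded, $\E h(Z)=0$ and $|\phi'(x)-2x|\le4\varepsilon x^2$. Hence
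$$\E h(\CZ)=\E[\phi'(\CZ)(\Gamma-1)]\ge\E\CZ^3-4\varepsilon\|\CZ\|_4^2\,\|\Gamma-1\|_2.$$
Gaussian hypercontractivity \cite[Chapter 2]{NP} gives $\|\CZ\|_4\le3^{k/2}$. For a small $\varepsilon=\varepsilon(k)$, the right side is therefore at least $c(nd)^{-1/2}$. The left side is at most $2\sup|h|\,d_{TV}(\CZ,Z)$. \qed

\section{Appendix}\label{sec:appendix}

\subsection*{The Hoeffding decomposition}
For a square integrable function $g$ of the independent variables $(\omega_e)_{e\in\CJ}$, put
$$g_S=\prod_{e\in S}(1-\E_e)\prod_{e\notin S}\E_e\,g.$$
Then $g=\sum_Sg_S$, and the terms are orthogonal. The term $g_S$ depends only on $(\omega_e)_{e\in S}$, and $\E_eg_S=0$ for $e\in S$. Orthogonality gives the Efron--Stein inequality
$$\var g\le\sum_S|S|\,\|g_S\|_2^2=\sum_e\E\var_e(g).$$

\subsection*{Inequalities for polynomials}
Let $Q(x)=\sum_rq_rx^r$ have degree at most $d$. The classical inequalities below can be found in \cite{BE}. On a compact interval $J$, Markov's inequality and the expansion in Legendre polynomials give
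\begin{equation}\label{eq:markovclassic}
\max_J|Q'|\le\frac{2d^2}{|J|}\max_J|Q|,\qquad \max_J|Q|^2\le\frac{(d+1)^2}{|J|}\int_JQ^2.
\end{equation}
If $|Q|\le1$ on $[-1,1]$, then the coefficients of $Q$ in the basis $(T_j)$ are bounded by $2$, and
\begin{equation}\label{eq:cheb}
|Q(x)|\le|T_d(x)|\quad\text{for }|x|\ge1,\qquad\qquad\sum_r|q_r|\le3^{d+1}.
\end{equation}
The first bound is Chebyshev's extremal property. The second holds because, by the three-term recurrence, the absolute values of the coefficients of $T_j$ sum to at most $3^j$.

\end{document}
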